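# Dynamic Federated Learning over a Shared Uplink: Minimax Tracking Error, Multi-Timescale Scheduler, and Repeated User Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning server that hears from one of $n$ users per slot holds information about a typical user that is $\Omega(n)$ slots old. If the losses drift at rate $D$, this suggests an excess loss of order $Dn$. We show that the true dependence on $n$ is polylogarithmic, and we determine it up to absolute constants. Let the local losses be convex and $L$-smooth with a $\mu$-strongly convex average, let $\kappa=L/\mu\ge4$, and let the gradient noise have variance $\sigma^2$. With no bound on data heterogeneity, the minimax long-run excess loss is
$$\Theta\Big(D\Lambda+\sigma\sqrt{D/\mu}\Big),\qquad \Lambda=\begin{cases}\kappa\log_2^2(2n/\kappa),&\kappa\le n,\\ \sqrt{n\kappa},&\kappa>n.\end{cases}$$
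For $\kappa\le n$, the optimal scheduler recruits random panels of users and polls each panel twice, on many timescales at once. Both randomization and early repolling are necessary. Deterministic recruitment suffers $\Omega(Dn)$, and independent uniform sampling and random reshuffling suffer $\Omega(D\sqrt{n/\log n})$.

**Index Terms.** Federated learning, model drift, user selection, MAC scheduler, minimax analysis.

## I. Introduction

### A. Motivation and Solution Overview

In federated learning (FL) over a wireless network, data keep changing while models are being uploaded. Abdisarabshali et al. [1] describe this by a one-sided differential inequality on each user's loss. Since drift accrues in wall-clock time, every upload has a cost in accuracy. Recruiting more users reduces sampling error, but it also lengthens the round.

The convergence guarantee in [1, Theorem 2] requires the drift per round to vanish geometrically. For heterogeneous data, it requires the same of the unrecruited share of the data. We study the remaining case, in which drift never stops and the uplink is too slow to keep all users up to date.

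Our solution starts from a consequence of the drift inequality: in $\tau$ slots, the users' gradients at the optimum move by only about $\sqrt{LD\tau}$. A random panel of $m$ users, polled twice and $\tau$ slots apart, therefore measures the change in the population average with variance $LD\tau/m$. We run panels on $J\approx\log(n/\kappa)$ timescales and give each about a $1/J$ share of the uplink, so that $m\approx\tau/J$. The variances add up to $LDJ^2$, which costs $\kappa DJ^2$ in loss. The converse shows that, on average, one upload cannot serve more than a constant number of timescales.

### B. Related Work

*1) Optimization under drift.* For a single loss, the square-root dependence on drift under noisy gradients is due to Besbes, Gur and Zeevi [2]. Tracking with exact gradients, stochastic gradients and acceleration is treated in [3]–[5]. In FL, [6] analyzes partial participation with an error that depends on heterogeneity. The closest recent work is by Dorn et al. [7], who find near-optimal data windows for drifting clients. Their server contacts every client in each synchronization, so the recruitment problem does not arise. Age-based recruitment is proposed in [8].

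*2) Finite sums.* For static losses, variance reduction [9]–[11] attains the optimal complexity $n+\sqrt{n\kappa}$ up to logarithms [12]. Our training loop is SVRG with an estimated anchor gradient, as in [13]. Nested anchors appear in [14], where each sampled loss is evaluated at an old and a new point. Under drift the old loss is no longer available. For $\kappa>n$ we adapt the method of [11] and the chain constructions of [12], [15]. The main novelty lies in the regime $\kappa\le n$.

*3) Multilevel and panel sampling.* Telescoping across scales is the multilevel Monte Carlo idea [16]–[18], and squared logarithms are familiar there in upper bounds. Re-interviewing a sample in order to measure change is classical in surveys [19]. In our setting the polls are sequential, and their query points depend on earlier answers.

*4) Lower bounds.* We use the van Trees inequality [20] and control Fisher information by mutual information, in the spirit of [21]. We also use Ball's slicing method [22], [23].

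### C. Summary of Contributions

We answer two questions raised by the drift model of [1].

- **(Q1)** *What accuracy can a limited uplink sustain under persistent drift?* Theorems 1 and 2 give the answer up to absolute constants, jointly in $n,L,\mu,D,\sigma$. We know of no earlier bound that is sublinear in $n$ without a heterogeneity assumption.
- **(Q2)** *How must users be recruited to reach it?* Section III gives an optimal scheduler. Theorem 3 shows that the usual recruitment rules lose a polynomial factor, whatever optimizer is run on top of them.

## II. System Model and Design Considerations

Below, $c,C>0$ denote absolute constants whose values may change from line to line.

### A. Losses and Drift

Time is measured in upload slots $t=0,1,2,\dots$. User $u\in\{1,\dots,n\}$ has loss $F_u(\cdot,t)$ on $\mathbb R^d$, and the global loss is $F=\frac1n\sum_uF_u$. The losses are fixed in advance and unknown to the server.

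**Assumption 1 (Regularity).** Each $F_u(\cdot,t)$ is convex and $L$-smooth, and $F(\cdot,t)$ is $\mu$-strongly convex, with $\kappa=L/\mu\ge4$. Also $F\ge0$ and $F(0,0)\le\Delta$.

**Assumption 2 (Dynamic model drift).** There are numbers $D_u$ with average $D>0$ such that
$$F_u(w,t)-F_u(w,s)\le D_u(t-s)\qquad\text{for all }w\text{ and }s\le t.$$

Assumption 2 is the inequality of [1, Definition 1], integrated in time and imposed at every $w$. Here $F_u/n$ is the weighted local loss of [1], and $D$ is the sum of the users' drift values. Losses may fall arbitrarily fast.

Write $w^*(t)$ and $F^*(t)$ for the minimizer and minimum of $F(\cdot,t)$, and let $\operatorname{gap}(w,t)=F(w,t)-F^*(t)$.

### B. Uplink and Objective

In slot $t$ the server deploys a model $w_t$ and *polls* at most one user $u_t$ at a point $y_t$. These choices may depend on private randomness and on all earlier answers. The answer is $\nabla F_{u_t}(y_t,t)+\nu_t(u_t,y_t)$. The noise fields $\nu_t$ are independent of one another and of the server's randomness, with $\mathbb E\nu_t(u,y)=0$ and $\mathbb E\|\nu_t(u,y)\|^2\le\sigma^2$. Users keep no state and no past data.

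The tracking error and its minimax value are
$$R_T=\frac1T\sum_{t<T}\mathbb E\operatorname{gap}(w_t,t),\qquad R^*=\sup_{\Delta<\infty}\ \limsup_{T\to\infty}\ \inf_{\text{servers}}\ \sup_{\text{instances}}R_T .$$
Instances may have any dimension. The server knows the dimension, the horizon and the parameters.

## III. Multi-Timescale Panel Scheduler

This section treats $\kappa\le n$. Put $J=\lceil\log_2(2n/\kappa)\rceil$, fix an integer $B\ge\kappa(J+1)^2$, and let
$$r_j=\Big\lceil B\max\Big\{\tfrac1{J+1},\tfrac1{(j+1)^2}\Big\}\Big\rceil,\qquad m_j=2^jr_j\qquad(0\le j\le J).$$
Then $m_0=B$, $m_J\ge n$ and $\sum_jr_j\le4B$.

### A. Epochs and Windows

Each *epoch* consists of the following slots, in order:

- $r_j+r_{j-1}$ slots for each level $j=1,\dots,J$;
- $3B$ slots for level $0$;
- $B$ training slots.

Its length is $\bar B\le11B$. Throughout epoch $k$ the server deploys one model $x_k$.

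The *window* $W=(j,a)$ covers epochs $a2^j,\dots,(a+1)2^j-1$. It owns the set $S_W$ of level-$j$ slots in these epochs, and its *anchor* is $z_W=x_{a2^j}$. For $j<J$ and $a\ge2$, its *parent* is $p(W)=(j+1,\lfloor a/2\rfloor-1)$. The parent ends before $W$ begins, and each window of positive level has two children.

### B. Recruitment and Slot Assignment

A window of level $j<J$ has a *panel* of $m_j$ independent uniform users. The panel of a level-$J$ window lists every user $\lfloor m_J/n\rfloor$ times. Each epoch also has a *training panel* of $B$ independent uniform users.

During $W$, the server polls at $z_W$ every member of the panel of $W$ and of the panels of its children. At level $0$, the training panel takes the place of the children's panels. These polls are placed in $S_W$ by a uniformly random injection $\pi_W$, and the remaining slots are idle. All panels and injections are independent. Thus a member of the panel of $W$ is polled once in $p(W)$ and once in $W$.

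### C. Aggregation

The server estimates $A(W)=|S_W|^{-1}\sum_{t\in S_W}\nabla F(z_W,t)$. At level $J$, the estimate $\hat A(W)$ is the mean answer of the panel. At lower levels,
$$\hat A(W)=\hat A(p(W))+\text{panel mean of (second answer}-\text{first answer)}.\tag{1}$$
A first answer is not used until the second one has arrived. This keeps the query points independent of the panel.

The level-$j$ ancestor of $(0,k)$ has index at least $k2^{-j}-3$. Hence $\hat A_k=\hat A((0,k))$ is defined for $k\ge K_0=3\cdot2^J$. Write $A_k=A((0,k))$.

### D. Model Training

Set $x_k=0$ for $k\le K_0$. In epoch $k\ge K_0$, let $v_1,\dots,v_B$ be the training panel and $Y_1,\dots,Y_B$ its answers at $x_k$. Starting from $y_1=x_k$, poll $v_i$ at $y_i$ in the $i$-th training slot, call the answer $Y_i'$, and set
$$y_{i+1}=y_i-\eta\,(Y_i'-Y_i+\hat A_k),\qquad \eta=\frac8{\mu B},\qquad x_{k+1}=\frac1B\sum_{i=1}^By_i.\tag{2}$$

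## IV. Performance Analysis

All effects of drift are measured by the single function $\phi(t)=Dt-F^*(t)$, which satisfies $\phi(T)-\phi(0)\le DT+\Delta$. Let $g_u(t)=\nabla F_u(w^*(t),t)$, so that $\sum_ug_u(t)=0$.

**Lemma 1 (From loss drift to gradient drift).** For $s\le t$, the number $\delta=\phi(t)-\phi(s)$ is nonnegative, and for all $w$,
$$\operatorname{gap}(w,t)\le\operatorname{gap}(w,s)+\delta,\tag{3}$$
$$\frac1n\sum_u\|\nabla F_u(w,t)-g_u(s)\|^2\le4L\operatorname{gap}(w,t)+8L\delta.\tag{4}$$

*Proof.* See Appendix A.

For the scheduler of Section III, define
$$s_k=k\bar B,\quad e_k=\mathbb E\operatorname{gap}(x_k,s_k),\quad\delta_k=\phi(s_{k+1})-\phi(s_k),\quad\rho_k=\mathbb E\|\hat A_k-A_k\|^2.$$

**Proposition 1 (Aggregation error).** For every $K>K_0$,
$$\sum_{k=K_0}^{K-1}\rho_k\le\frac{CL(J+1)^2}{B}\sum_{k<K}(e_k+\delta_k)+\frac{CK\sigma^2}{B}.$$

*Proof.* See Appendix B.

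Let $\Lambda=\kappa\log_2^2(2n/\kappa)$ if $\kappa\le n$, and $\Lambda=\sqrt{n\kappa}$ otherwise.

**Theorem 1 (Achievability).** There is an absolute constant $C_0$ with the following property. For every integer $B\ge C_0\Lambda$, there is a server, depending only on $n,L,\mu,B$, such that for all $T\ge B$,
$$R_T\le C\Big(DB+\frac{\sigma^2}{\mu B}\Big)+\frac{C\,T_0(\Delta+DT_0)}{T},\qquad T_0=\Big(1+\frac n\kappa\Big)B.$$
For $\kappa\le n$, it is the server of Section III.

*Proof.* See Appendix C.

**Theorem 2 (Minimax tracking error).** For all $n\ge1$, $\kappa\ge4$, $D>0$ and $\sigma\ge0$,
$$c\Big(D\Lambda+\sigma\sqrt{D/\mu}\Big)\le R^*\le C\Big(D\Lambda+\sigma\sqrt{D/\mu}\Big).$$

*Proof.* For the upper bound, take $B=\lceil\max\{C_0\Lambda,\sigma/\sqrt{\mu D}\}\rceil$ in Theorem 1. The lower bound is proved in Appendices D and E.

**Theorem 3 (Cost of conventional recruitment).** Let $n$ exceed an absolute constant, and let $T\ge1$. For each server described below, the stated bound holds on some one-dimensional instance with exact gradients and $\Delta\le CDn$.

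1. If the server is deterministic, or its sequence $(u_t)$ is nonrandom and fixed in advance, then $R_T\ge cDn$.
2. If $(u_t)$ depends only on the server's private randomness, and $\Pr(u_s=u_t)\le1/n$ whenever $0<|s-t|<n$, then $R_T\ge cD\sqrt{n/\log n}$.

*Proof.* See Appendix F.

**Interpretation 1: Effective latency.** The bound $DB+\sigma^2/(\mu B)$ is the familiar tradeoff for one machine that refreshes its model every $B$ slots. In the long run, the whole cost of federation is the constraint $B\gtrsim\Lambda$. Heterogeneity does not enter, and the individual drift rates enter only through their average.

**Interpretation 2: Age of information.** Round robin minimizes the age of the server's information. For bounded $\kappa$ and exact gradients, its worst-case error nevertheless exceeds the optimum by a factor $\Omega(n/\log^2n)$. The same holds for any schedule computed by a deterministic optimization.

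**Interpretation 3: Asymmetric recruitment.** Part 2 of Theorem 3 covers independent uniform sampling, random reshuffling and a single random cyclic order. An optimal server must return to some users long before it has visited the others, even when all users look alike.

## V. Conclusion and Future Work

We determined the minimax tracking error of strongly convex FL under persistent wall-clock drift. For $\kappa\le n$ the hard instances satisfy $|F_u(w,t+1)-F_u(w,t)|\le D$, so the same rate holds for two-sided drift.

Our model is narrower than that of [1] in three respects. The losses are convex, an upload carries one gradient, and the physical layer is reduced to one upload per slot. Sharp rates for nonconvex losses, multi-step local training and unequal upload times are left for future work.

## Appendix A: Proof of Lemma 1

Averaging Assumption 2 over users gives (3). Taking $w=w^*(s)$ there gives $\delta\ge0$.

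The standard inequality for convex $L$-smooth functions, averaged over users, reads
$$\frac1n\sum_u\|\nabla F_u(x,t)-\nabla F_u(y,t)\|^2\le2L\big[F(x,t)-F(y,t)-\langle\nabla F(y,t),x-y\rangle\big].\tag{5}$$
The function $h=h_u^{s,t}=F_u(\cdot,s)-F_u(\cdot,t)+D_u(t-s)$ is nonnegative, and it is an $L$-smooth function minus a convex one. Hence $0\le h(x-\nabla h(x)/L)\le h(x)-\|\nabla h(x)\|^2/(2L)$, that is,
$$\|\nabla F_u(x,s)-\nabla F_u(x,t)\|^2\le2L\,h_u^{s,t}(x).\tag{6}$$
Apply (5) and (6) with $x=w^*(s)$ and $y=w^*(t)$, and average (6) over $u$. The two right-hand sides add up to $2L\delta$, so $\frac1n\sum_u\|g_u(t)-g_u(s)\|^2\le4L\delta$. Combining this with (5) for $x=w$ and $y=w^*(t)$ gives (4). ∎

## Appendix B: Proof of Proposition 1

**A sampling bound.** Let $t_1,\dots,t_m$ be distinct uniformly random elements of a set $S$ with $|S|\ge2$, and let $X_i:S\to\mathbb R^d$. Then
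$$\operatorname{Var}\Big(\sum_iX_i(t_i)\Big)\le2\sum_i\operatorname{avg}_S\|X_i\|^2.\tag{7}$$
To see this, center each $X_i$. For $i\ne l$, the covariance equals $-\operatorname{avg}_S\langle X_i,X_l\rangle/(|S|-1)$. Since $\|\sum_iX_i\|^2\ge0$, these covariances sum to at most $\sum_i\operatorname{avg}_S\|X_i\|^2$.

**Decomposition.** Fix $k$, and consider the chain formed by $(0,k)$ and its ancestors. For a window $W$ in the chain, let $s$ be the start of the first epoch of $p(W)$, or of $W$ itself at level $J$. Let $u_i$ be the members of the panel of $W$, polled at times $t_i$ in $W$ and $t_i'$ in $p(W)$. Define
$$\alpha_W=\operatorname{avg}_i\big[\nabla F_{u_i}(z_W,t_i)-g_{u_i}(s)\big]-A(W),$$
$$\beta_W=\operatorname{avg}_i\big[\nabla F_{u_i}(z_{p(W)},t_i')-g_{u_i}(s)\big]-A(p(W)),$$
with $\beta_W=0$ at level $J$. By (1),
$$\hat A_k-A_k=\sum_W\alpha_W-\sum_W\beta_W+\text{noise}.$$
Given all panels and injections, the noise is a fixed linear combination of martingale differences. Its second moment is at most $C\sigma^2\sum_j1/m_j\le C\sigma^2/B$.

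**Orthogonality.** The model $x_{k'}$ depends only on the noise fields, on earlier training panels, and on the panels and injections of windows that end before epoch $k'$.

Condition on all primitive random variables except the panel of $W$ and $\pi_W$. This fixes $z_W$, and it fixes $\alpha_{W'}$ for every proper ancestor $W'$. Since $\sum_ug_u(s)=0$ and each $t_i$ is uniform on $S_W$, the conditional mean of $\alpha_W$ is zero. So the $\alpha_W$ are pairwise orthogonal in $L^2$. Leaving out the panel of $W$ and $\pi_{p(W)}$ instead shows the same for the $\beta_W$.

**Second moments.** Apply (7) given the panel and the anchor, and add the variance due to the independent panel members. At level $j$ this gives
$$\mathbb E\|\alpha_W\|^2\le\frac C{m_j}\,\mathbb E\operatorname*{avg}_{u,\ t\in S_W}\|\nabla F_u(z_W,t)-g_u(s)\|^2,$$
and the analogous bound for $\beta_W$. Let $k(W)$ be the first epoch of $W$. Let $I(W)$ be the set of epochs from $k(p(W))$ to the end of $W$, reading $p(W)=W$ at level $J$. Lemma 1 gives
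$$\mathbb E\|\alpha_W\|^2+\mathbb E\|\beta_W\|^2\le\frac{CL}{m_j}\Big(e_{k(W)}+e_{k(p(W))}+\sum_{l\in I(W)}\delta_l\Big).$$

**Summation.** A level-$j$ window belongs to the chains of at most $2^j$ epochs. An epoch lies in $I(W)$ for at most four level-$j$ windows, and it equals $k(W)$ or $k(p(W))$ for at most three. Level $j$ therefore contributes at most $(CL/r_j)\sum_{k<K}(e_k+\delta_k)$ to $\sum_k\rho_k$. Finally, $\sum_j1/r_j\le(J+1)^2/B$. ∎

## Appendix C: Proof of Theorem 1

### A. The Case $\kappa\le n$

Fix $k\ge K_0$. Let $w^*=w^*(s_k)$ and $d_i=Y_i'-Y_i+\hat A_k$. Let $t_i$ be the $i$-th training slot, and put $\gamma_i=\mathbb E\operatorname{gap}(y_i,t_i)$.

Condition on $x_k$, on $\hat A_k$, on the slots given to the panel of $(0,k)$, and on the identities, slots and answers of $v_1,\dots,v_{i-1}$. This determines $y_i$. The user $v_i$ is still uniform. Independently, its first slot is uniform on the set $U_i$ of level-$0$ slots not yet identified, and both of its noises have mean zero. Hence the conditional mean of $d_i$ is $\nabla F(y_i,t_i)+\zeta_i$, where
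$$\zeta_i=\hat A_k-\operatorname{avg}_{t\in U_i}\nabla F(x_k,t).$$
The set $U_i$ is a uniform subset of size greater than $B$, independent of $x_k$. Using (7), Lemma 1 and $\|\nabla F\|^2\le2L\operatorname{gap}$, we obtain
$$\mathbb E\|\zeta_i\|^2\le2\rho_k+\frac{CL(e_k+\delta_k)}B,\qquad \mathbb E\|d_i\|^2\le C\big[L(\gamma_i+e_k+\delta_k)+\rho_k+\sigma^2\big].$$
For the second bound, subtract $g_{v_i}(s_k)$ from both $Y_i'$ and $Y_i$, and apply (4) to each.

By strong convexity, Young's inequality and $\operatorname{gap}(w^*,t_i)\le\delta_k$,
$$\langle\nabla F(y_i,t_i)+\zeta_i,\ y_i-w^*\rangle\ge\operatorname{gap}(y_i,t_i)-\delta_k-\frac{\|\zeta_i\|^2}{2\mu}.$$
Consequently
$$\mathbb E\|y_{i+1}-w^*\|^2\le\mathbb E\|y_i-w^*\|^2-2\eta(\gamma_i-\delta_k)+\frac\eta\mu\mathbb E\|\zeta_i\|^2+\eta^2\mathbb E\|d_i\|^2.$$
Sum over $i$, divide by $2\eta B$, and use $\mathbb E\|x_k-w^*\|^2\le2e_k/\mu$. The mean $\bar\gamma$ of the $\gamma_i$ satisfies
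$$\bar\gamma\le\frac{e_k}8+\delta_k+\frac{C\kappa}B(\bar\gamma+e_k+\delta_k)+\frac{C\rho_k}\mu+\frac{C\sigma^2}{\mu B}.$$
Convexity and (3) give $e_{k+1}\le\bar\gamma+\delta_k$. For large $C_0$ it follows that
$$e_{k+1}\le\frac{e_k}4+C\Big(\delta_k+\frac{\rho_k}\mu+\frac{\sigma^2}{\mu B}\Big).$$
Sum over $k$ and insert Proposition 1. Since $\kappa(J+1)^2/B\le9/C_0$, the resulting multiple of $\sum_ke_k$ can be absorbed on the left. Thus
$$\sum_{k<K}e_k\le2\sum_{k\le K_0}e_k+C\sum_{k<K}\delta_k+\frac{CK\sigma^2}{\mu B}.$$
Here $\sum_{k<K}\delta_k\le DK\bar B+\Delta$, and $e_k\le\Delta+Ds_k$ for $k\le K_0$. Also $s_{K_0}\le CT_0$. Each slot of epoch $k$ costs at most $e_k+\delta_k$ in expectation. Taking $K=\lceil T/\bar B\rceil$ proves the bound.

### B. The Case $\kappa>n$

Put $K=\lceil B/n\rceil$, $\theta=4/K$ and $\eta=4/(\mu nK)$. For large $C_0$, we have $\theta\le\frac12$ and $\theta\eta\le1/(12L)$.

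The server works in *stages* of $K$ epochs, with $2n$ slots per epoch. A stage begins by setting $x$ and $z$ equal to the deployed model. Each epoch runs as follows.

1. Poll every user at $x$, obtaining answers $Y_u$ with mean $\bar Y$.
2. Repeat $n$ times: poll a uniform user $u$ at $y=\theta z+(1-\theta)x$, let $g=\text{answer}-Y_u+\bar Y$, record $y^+=y-\theta\eta g$, and replace $z$ by $z^+=z-\eta g$.
3. Replace $x$ by the mean of the $n$ recorded points.

The model deployed during the next stage is the mean of the $K$ new values of $x$.

Consider a stage that starts at time $s$ with expected gap $e$, and let $\delta$ be the increase of $\phi$ over the stage. Put $w^*=w^*(s)$ and $f_t=F(\cdot,t)-D(t-s)-F^*(s)$. Then $f_t$ is nonincreasing in $t$, $f_t(w^*)\le0$ and $f_t\ge-\delta$.

Take a step at time $t$ in an epoch that starts at time $s'$. Given the past, $g$ has mean $\nabla f_t(y)$. Call its conditional variance $V$, and let $b=f_t(x)-f_t(y)-\langle\nabla f_t(y),x-y\rangle\ge0$. Smoothness, $L\theta\eta\le1$ and convexity give, conditionally on the past,
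$$\begin{aligned}\mathbb Ef_t(y^+)+\frac\theta{2\eta}\big(\mathbb E\|z^+-w^*\|^2-\|z-w^*\|^2\big)&\le f_t(y)+\theta\langle\nabla f_t(y),w^*-z\rangle+\theta\eta V\\&\le(1-\theta)(f_t(x)-b)+\theta\eta V.\end{aligned}$$
The second line uses $\theta(w^*-z)=\theta(w^*-y)+(1-\theta)(x-y)$.

If $Y_u$ was collected at time $t_u$, then $h_u^{t_u,t}\le h_u^{s',t}$. So (5) and (6) give
$$\mathbb EV\le6L\,\mathbb E\big[b+f_{s'}(x)-f_t(x)\big]+6\sigma^2.$$
The right-hand side of the step inequality therefore has expectation at most $(1-\theta)\mathbb Ef_{s'}(x)+6\theta\eta\sigma^2$.

Let $a_k$ and $Z_k$ be the expectations of $f(x)$ and $\|z-w^*\|^2$ after $k$ epochs, with $f$ evaluated at that time. Averaging over the steps of an epoch gives
$$a_{k+1}+\frac\theta{2\eta n}(Z_{k+1}-Z_k)\le(1-\theta)a_k+6\theta\eta\sigma^2.$$
Since $a_0=e$, $a_K\ge-\delta$ and $Z_0\le2e/\mu$, summation yields
$$\frac1K\sum_{k=1}^Ka_k\le\frac{e+\delta}4+\frac e4+6\eta\sigma^2.$$
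The next stage thus starts with expected gap at most $e/2+2\delta+C\sigma^2/(\mu B)$. A stage has at most $4B$ slots, each costing at most $e+\delta$. Summing over stages finishes the proof. ∎

## Appendix D: Tools for the Lower Bounds

Let $p_h$ be the density $h^{-1}\cos^2(\pi\theta/2h)$ on $[-h,h]$. Its Fisher information is $\pi^2/h^2$. Suppose $\theta\sim p_h$, and an observation has a likelihood that is absolutely continuous in $\theta$, with mean-zero score and Fisher information $I(\theta)$. The van Trees inequality [20] states that every estimator satisfies
$$\mathbb E(\hat\theta-\theta)^2\ge\big(\mathbb EI(\theta)+\pi^2/h^2\big)^{-1}.\tag{8}$$

The first lemma fits arbitrarily many timescales into one drift budget. Fix a $C^2$ function $\psi$ with $\psi(x)=x$ on $[-1,1]$ and $\psi=0$ outside $(-2,2)$.

**Lemma 2 (Multiscale losses).** There is an absolute $\varepsilon\in(0,\frac12]$ with the following property. Let $\ell>0$. Take finitely many scales with $\tau_{j+1}=4\tau_j$, and put $\lambda_j=\sqrt{D\tau_j/\ell}$. Suppose $|a_j(t)|\le2$ and $|a_j(t+1)-a_j(t)|\le12/\tau_j$. Define
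$$P(x,t)=\frac\ell2x^2-\varepsilon\ell\sum_j\lambda_j^2\,a_j(t)\,\psi(x/\lambda_j).$$

(a) We have $\partial_x^2P\in[2\ell/3,4\ell/3]$, $\ |P(x,t+1)-P(x,t)|\le D$, and $P\ge-CD\tau_{\max}$.

(b) If numbers $b_j$ satisfy $\varepsilon\sum_j\lambda_j|b_j|\le\lambda_{\min}/2$, then the minimizer $x^*$ of $P(\cdot,t)$ satisfies
$$\Big|x^*-\varepsilon\sum_j\lambda_jb_j\Big|\le C\sum_j\lambda_j|a_j(t)-b_j|.$$

*Proof.* The second derivative of the $j$-th term is at most $C\varepsilon\ell$ in size and is supported on $\lambda_j<|x|<2\lambda_j$. These sets are disjoint. Since $|\psi(x)|\le C|x|$, the change in one slot is at most
$$C\varepsilon D\sum_{j:\,2\lambda_j>|x|}|x|/\lambda_j\le C\varepsilon D.$$
The whole perturbation is at most $CD\sum_j\tau_j$ in size. This proves (a) for small $\varepsilon$.

For (b), let $Z=\varepsilon\sum_j\lambda_j|a_j-b_j|$. The minimizer is the unique solution of $x=\varepsilon\sum_j\lambda_ja_j\psi'(x/\lambda_j)$. If $Z\le\lambda_{\min}/2$, then $\varepsilon\sum_j\lambda_ja_j$ lies in $[-\lambda_{\min},\lambda_{\min}]$ and is that solution. Otherwise $\varepsilon\sum_j\lambda_j|b_j|\le Z$, and so $|x^*|\le CZ$. ∎

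Whenever we use Lemma 2, we add the constant $CD\tau_{\max}$ to make the losses nonnegative. Thus $\Delta\le CD\tau_{\max}$.

The second lemma says that an exact real-valued answer reveals only $O(1)$ bits about the hidden signs on average, even under adaptive queries.

**Lemma 3 (Information in adaptive linear measurements).** Let $X_i=\xi_i+U_i$ for $i\le M$. Here all variables are independent, $\xi_i=\pm1$ has mean in $[-\frac12,\frac12]$, and $U_i$ is uniform on $[-1,1]$. Let $Y_t=\langle v_t,X\rangle$ for $1\le t\le T<M$, where the $v_t$ are orthonormal and each $v_t$ is a function of $Y_1,\dots,Y_{t-1}$. Then the mutual information satisfies $\mathsf I(\xi;Y)\le CT$.

*Proof.* We use the geometric Brascamp–Lieb inequality [22]. It states that if unit vectors $q_i$ and weights $c_i>0$ satisfy $\sum_ic_iq_iq_i^\top=\mathrm{Id}$, then for all $f_i\ge0$,
$$\int\prod_if_i(\langle z,q_i\rangle)^{c_i}\,dz\le\prod_i\Big(\int f_i\Big)^{c_i}.$$
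Let $V$ be a $T\times M$ matrix with orthonormal rows, and let $\gamma_i$ be its squared column norms, so that $\sum_i\gamma_i=T$. Apply the inequality on $\ker V$ to the normalized projections of the coordinate vectors, with $c_i=1-\gamma_i$. Bound any factor with $c_i=0$ by its supremum. Since $c_i^{-c_i}\le e^{\gamma_i}$, for bounded integrable $g_i\ge0$ and every $y$ we get
$$\int_{Vx=y}\prod_ig_i(x_i)\le e^{T/2}\prod_i\|g_i\|_1^{1-\gamma_i}(\sup g_i)^{\gamma_i}.\tag{9}$$

Replace $X$ by $X-\mathbb EX$, which gives an equivalent transcript. Each coordinate now has a density $f_i\le1$, supported in an interval of length $4$ inside $[-3,3]$. Let $V(y)$ be the matrix of measurements chosen along the transcript $y$. By Fubini's theorem, applied one measurement at a time, $Y$ has density
$$p(y)=\int_{V(y)x=y}\prod_if_i(x_i).$$
The analogous formula holds given $\xi$, so (9) gives $p(y\mid\xi)\le e^{T/2}$.

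Fix $y$. Put $b=V(y)^\top y/7$ and $g_i(x)=f_i(x)e^{b_ix}$. Hoeffding's lemma gives $\|g_i\|_1\le e^{2b_i^2}$, and $\sup g_i\le e^{3|b_i|}$. Moreover $\sum_i\gamma_i|b_i|\le(T+\|b\|^2)/2$. On the domain of integration, $\langle b,x\rangle=\|y\|^2/7$. So (9) yields
$$p(y)\le\exp\Big(2T+\tfrac72\|b\|^2-\tfrac17\|y\|^2\Big)=\exp\Big(2T-\tfrac1{14}\|y\|^2\Big).$$
Hence $\mathbb Ee^{\|Y\|^2/28}\le C^T$, and $\mathbb E\|Y\|^2\le CT$ by Jensen's inequality. With $\varphi$ the standard Gaussian density on $\mathbb R^T$,
$$\mathsf I(\xi;Y)\le\mathbb E\ln\frac{p(Y\mid\xi)}{\varphi(Y)}\le CT.\qquad∎$$

## Appendix E: Proof of the Lower Bound in Theorem 2

We draw the instance at random, so we may fix the server's private randomness. In each construction, $\Delta$ does not depend on $T$.

### A. The Bound $cD\kappa\log^2(2n/\kappa)$

Assume $n/\kappa\ge N_0$, a large absolute constant. Gradients are exact.

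**Construction.** Form $G=\lfloor\kappa/4\rfloor$ groups of $N=\lfloor n/G\rfloor$ users, and give any remaining users zero loss. Let $d=G$ and $\ell=3L/4$. Use the scales $\tau_j=4^j$ that lie in $[G\sqrt N,GN]$. Their number $J$ is of order $\log N$. Let $T$ be a multiple of the largest scale.

Let $\chi$ be the piecewise linear function with values $0,-\frac12,1,-\frac12,0$ at $0,\frac14,\frac12,\frac34,1$, and zero outside $[0,1]$. Put $\chi_{jk}(t)=\chi(t/\tau_j-k)$ for $0\le k<T/\tau_j$. Summed over integers, $\chi_{jk}$ is orthogonal to affine functions, and every coarser $\chi_{j'k'}$ is affine on its support. So the $\chi_{jk}$ are orthogonal in $\mathbb R^T$. Also $\|\chi_{jk}\|^2\ge\tau_j/6$.

Draw independent $\theta_{gjk}\sim p_{h_j}$, where $h_j=\sqrt{JG/\tau_j}\le\frac12$. Given $\theta$, for each user $u$ in group $g$, draw independent variables $X_{ujk}=\xi_{ujk}+U_{ujk}$ as in Lemma 3, with $\mathbb E\xi_{ujk}=\theta_{gjk}$. The loss of $u$ is the function of Lemma 2, applied to coordinate $g$, with
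$$a_j(t)=\sum_kX_{ujk}\,\chi_{jk}(t).$$
Its curvature in that coordinate lies in $[L/2,L]$. Since $N/n\ge1/(2G)\ge2/\kappa$, the instance is admissible, and
$$\operatorname{gap}(w,t)\ge\frac L{8G}\|w-w^*(t)\|^2.\tag{10}$$

**Location of the minimizer.** Let $M_g(t)=\varepsilon\sum_{j,k}\lambda_j\theta_{gjk}\chi_{jk}(t)$. For large $N$,
$$\sum_j\lambda_jh_j=J^{3/2}\sqrt{DG/\ell}\le\lambda_{\min}/2.$$
So Lemma 2(b) applies to the average loss of group $g$. The group mean of $X_{ujk}$ is within $\sqrt{2/N}$ of $\theta_{gjk}$ in $L^2$, and $\sum_j\lambda_j\le2\sqrt{DGN/\ell}$. Therefore
$$\mathbb E\big(w_g^*(t)-M_g(t)\big)^2\le CDG/\ell.\tag{11}$$

**Fisher information.** A poll of user $u$ reveals one known linear functional of the vector $X_u=(X_{ujk})_{j,k}$. Orthonormalize these functionals user by user. If a poll is redundant, measure instead a fresh coordinate of an independent dummy user with $T$ coordinates. This produces a transcript $Y$ of the form in Lemma 3, which determines all the deployed models.

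Fix $\theta$. The law of $Y$ given $\xi$ does not depend on $\theta$, so the score for $\theta_{gjk}$ is
$$\frac1{1-\theta_{gjk}^2}\sum_{u\in g}Q_{ujk},\qquad Q_{ujk}=\mathbb E[\xi_{ujk}\mid Y]-\theta_{gjk}.$$
Each measurement concerns one user, so the users remain conditionally independent given any initial part of $Y$. The martingale $\mathbb E[\xi_{ujk}\mid Y_1,\dots,Y_t]$ therefore moves only when $u$ is measured. Hence the $Q_{ujk}$ of different users are orthogonal.

Pinsker's inequality gives $\mathbb EQ_{ujk}^2\le2\,\mathsf I(\xi_{ujk};Y)$. The signs are independent, so these mutual informations sum to at most $\mathsf I(\xi;Y)$. Let $I_{gjk}$ be the Fisher information for $\theta_{gjk}$, averaged over the prior. Lemma 3 gives
$$\sum_{g,j,k}I_{gjk}\le CT.\tag{12}$$

**Estimation.** Project the $g$-th coordinate of the deployed trajectory onto $\chi_{jk}$. This defines an estimator of $\theta_{gjk}$. Apply Bessel's inequality, then (8) conditionally on the other parameters together with Jensen's inequality, and then Cauchy–Schwarz:
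$$\sum_{g,t}\mathbb E\big(w_{t,g}-M_g(t)\big)^2\ge\frac{cD}\ell\sum_{g,j,k}\frac{\tau_j^2}{I_{gjk}+\pi^2/h_j^2}\ge\frac{cD}\ell\cdot\frac{\big(\sum_{g,j,k}\tau_j\big)^2}{\sum_{g,j,k}\big(I_{gjk}+\pi^2/h_j^2\big)}.$$
Here $\sum_{g,j,k}\tau_j=GJT$ and $\sum_{g,j,k}h_j^{-2}=T$. By (12), the right-hand side is at least $cDG^2J^2T/\ell$. The errors (11) total at most $CDG^2T/\ell$, which is negligible for large $N_0$. Now (10) gives
$$R_T\ge cDGJ^2\ge cD\kappa\log_2^2(2n/\kappa).$$

### B. The Bound $cD\sqrt{n\kappa}$

Assume $\kappa\ge256n$. Put $K=\lfloor\sqrt{\kappa/n}/16\rfloor$ and $M=10K$. Gradients are exact.

**One block.** Let $v_1,\dots,v_M$ be uniformly random orthonormal vectors in $\mathbb R^{d_0}$. Write $x_i=\langle v_i,x\rangle$ and $r(x)=\epsilon_0\sqrt{1+\|x\|^2}$, where $\epsilon_0$ is small depending on $M$. Define
$$h(x)=\frac{(1-x_1)^2}M+\sum_{i<M}\big(|x_i-x_{i+1}|-r(x)\big)_+^2+\frac{4\|x\|^2}{M^2}.$$
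This function has a locally Lipschitz gradient. We have $\|\nabla r\|\le\epsilon_0$ and $\|x\|\,\|\nabla^2r\|\le\epsilon_0$. So almost everywhere, the Hessian of the $i$-th term of the sum is either zero or within $C\epsilon_0$ of $2(v_i-v_{i+1})(v_i-v_{i+1})^\top$. Thus $h$ is $10$-smooth and $4/M^2$-strongly convex. Also $0\le h(x)\le2/M+5\|x\|^2$.

The point $\frac15\sum_iv_i$ shows that $\min h\le0.8/M$. On the other hand,
$$|x_K|\le r(x)\quad\Longrightarrow\quad h(x)\ge0.9/M.\tag{13}$$
Indeed, we may assume $h(x)\le1/M$, and then $r(x)\le\epsilon_0\sqrt M$. The triangle inequality and Cauchy–Schwarz give
$$1-Kr\le|1-x_1|+\sum_{i<K}\big(|x_i-x_{i+1}|-r\big)_+\le\sqrt{(M+K)\,h(x)},$$
which implies (13) for small $\epsilon_0$.

**The instance.** Let $\tau=\lceil nK/2\rceil$ and $A=D\tau/2$, and define $R$ by $LR^2=10AM$. Give each user $u$ a private block $w_{uk}\in\mathbb R^{d_0}$ for each $0\le k\le T/\tau$, with an independent copy $h_{uk}$ of $h$. Set
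$$F_u(w,t)=Dt+2A+\sum_{k:\,k\tau\le t}\big[AM\,h_{uk}(w_{uk}/R)-2A\big]+\sum_{k:\,k\tau>t}\frac L2\|w_{uk}\|^2.$$
Activating a block can only lower the loss, so Assumption 2 holds. Each block has curvature between $2L/(5M^2)\ge n\mu$ and $L$. Also $F\ge0$ and $F(0,0)=A$, so Assumption 1 holds.

**Slow discovery.** Run the server against a modified oracle. At the $i$-th poll of a user after a block is activated, this oracle reveals $v_i$ and omits the terms of the sum with index at least $i$. Call the run *good* if the following holds for every active block: each queried or deployed point, rescaled to $x=w_{uk}/R$, has $|x_l|<r(x)/2$ for every $v_l$ not yet revealed.

Given the transcript, each unrevealed vector is uniform on the unit sphere orthogonal to the revealed ones. Each condition therefore fails with probability at most $4/(\epsilon_0^2(d_0-M))$. For large $d_0$, the run is good with probability at least $\frac12$. In a good run the omitted terms vanish near every query, so the run coincides with the true one.

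At any time, fewer than $n/2$ users have been polled $K$ or more times since the latest activation. By (13), in a good run each of the others contributes at least $0.1A/n$ to the gap. Hence $R_T\ge A/40\ge cD\sqrt{n\kappa}$.

### C. The Bound $c(D+\sigma\sqrt{D/\mu})$

Use Lemma 2 with $\ell=3\mu/2$ and the single scale $\tau=1+\lfloor\sigma/\sqrt{\mu D}\rfloor$. Give all users the same loss, and let the noise be $\mathcal N(0,\sigma^2)$. On each block of $2\tau$ slots, let $a(t)$ be a tent of height $1$ with an independent uniform sign. By Lemma 2(b), $w^*(t)=\varepsilon\lambda a(t)$.

Consider a slot whose offset in its block lies in $[\tau/2,\tau]$. The server has received at most $\tau-1$ answers that depend on the current sign, and flipping that sign changes each of their means by at most $C\ell\lambda$. The divergence between the two transcript laws is zero if $\tau=1$. Otherwise it is at most $C\tau(\tau-1)\mu D/\sigma^2\le C$.

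The two minimizers are at least $\varepsilon\lambda$ apart. Le Cam's two-point bound gives expected gap at least $c\mu\lambda^2\ge cD\tau$. At least a quarter of the slots in each block are of this kind, so $R^*\ge c(D+\sigma\sqrt{D/\mu})$.

### D. Combining the Bounds

It remains to obtain $cD\Lambda$ when $n/N_0<\kappa<256n$. In this range $\Lambda\le Cn$. If $n\ge4N_0$, apply Part A with the same $L$ and the smaller condition number $n/N_0$. That instance is still admissible, and it gives $cDn$. If $n<4N_0$, then $\Lambda$ is bounded and Part C suffices. Taking the larger of $cD\Lambda$ and the bound of Part C completes the proof. ∎

## Appendix F: Proof of Theorem 3

Both parts use Lemma 2 with $\ell=3\mu/2$.

**Part 1.** Run the server for $T$ slots with every loss equal to $\ell x^2/2$. The set $\mathcal P_u$ of slots in which it polls $u$ is deterministic. Use the single scale $\tau=n$ and the coefficients
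$$a_u(t)=\pm\min\{1,\operatorname{dist}(t,\mathcal P_u)/n\},$$
with one sign common to all users. Since $a_u$ vanishes on $\mathcal P_u$, both signs reproduce the original answers.

At each $t$, at most $n/4+1\le n/2$ users have $\operatorname{dist}(t,\mathcal P_u)<n/8$. The two minimizers are therefore opposite in sign and at least $\varepsilon\lambda/16$ in size. Averaged over the sign, the gap is at least $c\mu\lambda^2\ge cDn$ in every slot.

**Part 2.** Let $\tau=4^{j_0}$ be the largest power of $4$ not exceeding $c_1\sqrt{n/\log n}$, for a small constant $c_1$, and write $\lambda=\lambda_{j_0}$. Call the scales $\tau_j=4^j$ in $(\tau,n/4]$ the *masking* scales. Let $\omega_{jk}(t)=(1-|t/\tau_j-k|)_+$.

At scale $\tau$, all users share the coefficient $a(t)=\sum_k\theta_k\omega_{j_0k}(t)$. At a masking scale $j$, user $u$ has coefficient $\sum_kX_{ujk}\omega_{jk}(t)$. All the $\theta_k$ and $X_{ujk}$ are independent with density $p_1$. The population mean of each masking coefficient has $L^2$ norm at most $n^{-1/2}$. So Lemma 2(b) gives
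$$\mathbb E\big(w^*(t)-\varepsilon\lambda a(t)\big)^2\le CD/\ell.\tag{14}$$

Fix $t$, and choose $k$ with $\omega_{j_0k}(t)\ge\frac12$. Let $S$ be the set of slots where $\omega_{j_0k}>0$, so that $|S|<2\tau$. For $s\in S$, let $j(s)$ be the largest masking level $j$ such that $u_s$ has no other poll within $2\tau_j$ of $s$.

Level $j$ fails this test with probability at most $4\tau_j/n$. Hence some $j(s)$ is undefined with probability at most $C\tau^2/n$, and
$$\mathbb E\sum_{s\in S:\ j(s)\text{ defined}}\frac\tau{\tau_{j(s)}}\le\frac{C\tau^2\log n}n.$$
For small $c_1$, with probability at least $\frac12$ all $j(s)$ are defined and this sum is at most $1$. Condition on a value of the server's randomness for which this holds.

For each $s\in S$, select a coefficient $X^{(s)}$ of user $u_s$ at level $j(s)$ whose tent is at least $\frac12$ at $s$. No other poll involves this coefficient. Reveal all variables except $\theta_k$ and the $X^{(s)}$. Polls outside $S$ now give no new information.

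A poll at $s\in S$ involves $\theta_k$ only if its query point $y$ has $|y|<2\lambda\le\lambda_{j(s)}$, and then $\psi'(y/\lambda_{j(s)})=1$. In every case, its answer is a function of the past and of $X^{(s)}+b_s\theta_k$, where $b_s$ is determined by the past and $b_s^2\le C\tau/\tau_{j(s)}$. The Fisher information of these observations is $\pi^2\,\mathbb E\sum_sb_s^2\le C$.

By (8), $\mathbb E(w_t-\varepsilon\lambda a(t))^2\ge c\lambda^2=cD\tau/\ell$. Together with (14), this gives $\mathbb E\operatorname{gap}(w_t,t)\ge cD\tau$ for large $n$. Since $t$ was arbitrary, $R_T\ge cD\sqrt{n/\log n}$. ∎
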